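\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode,tcolorbox,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Null}{\textsc{Null}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
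\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{\bf Finding Unanimously Acceptable Lotteries with Strategic Stakeholders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployment needs the approval of every stakeholder, a short sequence of accept/reject queries finds an acceptable lottery over the available options, provided that the answers are sincere. We ask what remains possible when stakeholders may reject an acceptable proposal in order to obtain a better one. With $m$ alternatives and $n\ge m$ stakeholders, we prove that every strategyproof mechanism that respects vetoes is, up to ties, a \emph{posted lottery}: it draws one proposal from a fixed distribution, asks once, and stops. The theorem assumes no continuity, symmetry, or limit on communication, and it fails for every $n<m$. It extends to committees in which only $m$ members hold a veto. We then determine how much incentives cost. For $k=\min\{n,m\}$, the best probability of agreement that can be guaranteed on instances with margin $\gamma$ is $\gamma^{k-1}/\binom mk$, up to a factor depending only on $k$. Finally, we find the exact tradeoff between the exponent of $\gamma$ and the factor by which a stakeholder can gain from lying.
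\end{abstract}

\section{Introduction}
The release of a high-stakes AI system often needs the consent of several parties, each of which can block it. Randomizing over configurations makes consent easier to obtain, since a mixture can meet a set of requirements that no single configuration meets. \citet{CGT26} modeled this as a query problem. Each stakeholder has a private utility function and a private threshold, and says only whether a proposed lottery is acceptable. Their algorithms find a lottery that everyone accepts whenever there is one, with a number of queries that is logarithmic in the precision of the data.

These algorithms work because a rejection is followed by a new proposal that accommodates it. The same feature rewards insincere rejections. A stakeholder whose threshold is the value of the system currently in use still prefers a large improvement to a small one, and by overstating her requirements she can steer the search toward it. \citet{CGT26} explicitly set this issue aside, and their query bounds apply only if stakeholders are willing to answer sincerely.

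One procedure is plainly immune to such behavior. Draw a single lottery at random, deploy it if everyone accepts, and otherwise keep the status quo. This procedure learns nothing and usually fails, so one would hope to improve on it. A designer has many tools for doing so. She can ask for complete utility functions, cross-check answers, and deter exaggeration by abandoning the search with a probability that depends on all the reports.

We show that none of these tools helps. Once there are as many stakeholders as alternatives, the one-shot procedure is the \emph{only} strategyproof mechanism, and the designer is free to choose nothing but the distribution of the proposal. Any benefit from adaptive elicitation must therefore be paid for with some incentive to lie. We determine this exchange rate exactly.

\subsection{Our Results}
There are $n$ agents and $m$ alternatives, and we write $k=\min\{n,m\}$. A mechanism receives reported utilities and thresholds. It outputs a lottery or keeps the status quo, which each agent values at her threshold. It is \emph{sound} if it only outputs lotteries that are acceptable under all reports.

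\medskip\noindent\textbf{Characterization.}
If $n\ge m$, every sound strategyproof mechanism coincides, up to ties, with a unique posted lottery (Theorem~\ref{thm:main}). Thus one nonadaptive query per agent achieves everything that full revelation can. More generally, if at least $m$ agents hold a veto, then every strategyproof mechanism draws one lottery and submits it to a monotone vote (Theorem~\ref{thm:committee}).

\medskip\noindent\textbf{A sharp threshold.}
For every $n<m$ there are sound strategyproof mechanisms that are not posted lotteries (Theorem~\ref{thm:sharp}). The transition occurs at $n=m$, the Helly number of the simplex.

\medskip\noindent\textbf{The probability of agreement.}
Suppose that some lottery exceeds every threshold by $\gamma\le 1/(4k)$. For all $n,m\ge2$, the best probability of agreement that a sound strategyproof mechanism can guarantee lies between $\gamma^{k-1}/\binom mk$ and $(12k\gamma)^{k-1}/\binom mk$ (Theorem~\ref{thm:guarantee}). With sincere agents it is $1$.

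\medskip\noindent\textbf{Approximate strategyproofness.}
The characterization is stable under fine discretization and small additive gains from lying (Theorem~\ref{thm:stable}). For multiplicative gains we obtain the whole frontier (Theorem~\ref{thm:tradeoff}). For each $\alpha\in[0,k-1]$, agreement with probability $\Omega(\gamma^\alpha)$ is achievable if and only if we allow a lie to multiply an agent's gain by
\[
\rho_k(\alpha):=\max_{0\le r\le1} r^\alpha\bigl(k-(k-1)r\bigr).
\]
The optimal mechanisms can be run with accept/reject queries.

\subsection{Related Work}
\textbf{Learning acceptable lotteries.}
The model is due to \citet{CGT26}. \citet{TG26a,TG26b} study what to do when unanimity is infeasible, minimizing the number of violations and their size, respectively. These works take the answers to queries as given. We ask when agents want to give them.

\medskip\noindent\textbf{Strategyproof choice of lotteries.}
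\citet{Gibbard77} showed that strategyproof rules with ordinal reports are mixtures of one-agent rules and votes between two alternatives, and \citet{Gibbard78} treated game forms with finitely many strategies. With cardinal reports, \citet{Hylland80} showed that a strategyproof rule that always selects a common favorite is a random dictatorship; see also \citet{DPS07}. Without that requirement the class is much richer. \citet{BBS98} construct mixtures of one-agent rules and votes between two \emph{lotteries}, which include our posted lotteries, and obtain a characterization under differentiability assumptions. \citet{FM14} point to the lack of a cardinal characterization as an obstacle to proving impossibility results. These theorems do not cover our setting: acceptability of a lottery is cardinal information, random dictatorship ignores vetoes, and natural mechanisms are discontinuous. To our knowledge, ours is the first characterization of randomized cardinal mechanisms with vetoes for arbitrarily many alternatives.

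\medskip\noindent\textbf{Posted prices.}
The closest analogue of our main theorem concerns one buyer, one seller, and one good. There, dominant-strategy, individually rational, budget-balanced mechanisms are random posted prices \citep{HR87,CP16}. Related characterizations are known for \emph{deterministic} mechanisms with several units or goods \citep{GGKLS19,HH21} and for a public good \citep{KS17}. These models have money and restricted type spaces, so our theorem does not formally contain them. It handles randomization, many agents, and multidimensional types together, and Theorem~\ref{thm:sharp} shows that in this generality the answer depends on the number of agents.

\medskip\noindent\textbf{Inefficient bargaining and approximate incentives.}
That private information obstructs agreement is classical \citep{MS83,MP90}. Our quantitative impossibility results adapt the envelope argument of that literature to the demand game of \citet{Nash53}. The incentive ratio was introduced by \citet{CDZ11}, and discarding value to improve incentives is the idea behind the partial allocation mechanism of \citet{CGG13}. We also use the standard link between truthfulness and convexity \citep{Rochet87}, and a limiting argument modeled on Post--Widder inversion \citep{Widder41}.

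\section{Model and Preliminaries}\label{sec:prelims}
Let $N=[n]$ be the agents, and let $\Delta=\{\bx\in\R^m_{\ge0}:\sum_jx_j=1\}$ be the lotteries over $m\ge2$ alternatives. We write $\be_j$ for a unit vector, $\one$ for the all-ones vector, and $\max\bb$ for the largest coordinate of $\bb$.

The \emph{type} of agent $i$ is $\theta_i=(\bu_i,\tau_i)\in\Theta:=[0,1]^m\times(0,1]$, consisting of utilities and a threshold. Her \emph{surplus vector} is $\bw_i=\bu_i-\tau_i\one$, and her acceptable set is $\A_i=\{\bx\in\Delta:\ip{\bw_i}{\bx}\ge0\}$. For a profile $\theta\in\Theta^n$, let $F(\theta)=\bigcap_i\A_i$. The profile has \emph{margin} $\gamma$ if some $\bx\in\Delta$ satisfies $\ip{\bw_i}{\bx}\ge\gamma$ for all $i$.

\medskip\noindent\textbf{Mechanisms and incentives.}
A \emph{mechanism} maps each profile to a random element of $\Delta\cup\{\Null\}$. The outcome $\Null$ keeps the status quo. Following the reading of thresholds as reference points in \citet{CGT26}, we assume that it gives agent $i$ utility $\tau_i$.

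Let $\by(\theta)\in\R^m_{\ge0}$ be the expected output, with $\Null$ counted as $\zero$. Then $y_j(\theta)$ is the overall probability that alternative $j$ is deployed, and $q(\theta)=\sum_jy_j(\theta)$ is the \emph{probability of agreement}. Agent $i$'s expected \emph{gain} over the status quo is $\ip{\bw_i}{\by(\theta)}$. The mechanism is \emph{strategyproof} if
\[
\ip{\bw_i}{\by(\theta)}\ge\ip{\bw_i}{\by(\theta_i',\theta_{-i})}\qquad\text{for all } i,\ \theta,\ \theta_i'.
\]
It is \emph{sound} if its output always lies in $F(\theta)\cup\{\Null\}$. Agent $i$ \emph{holds a veto} if $\by(\theta)=\zero$ whenever $\A_i=\varnothing$. In a sound mechanism every agent holds a veto.

\begin{remark}
A query algorithm, run on sincere answers, defines a mechanism. An agent can always answer as another type would. So if sincere answers are optimal whenever the others answer sincerely, this mechanism is strategyproof. Our impossibility results therefore apply to adaptive protocols with queries of any kind.
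\end{remark}

\begin{example}
Let $n=m=2$, $\bu_1=(1,0)$, $\bu_2=(0,1)$, and $\tau_1=\tau_2=0.3$. The algorithms of \citet{CGT26} return the lexicographically largest point of $F(\theta)$, namely $(0.7,0.3)$, and agent~2 gains nothing. If she answers as though her threshold were $0.6$, they return $(0.4,0.6)$, and she gains $0.3$.
\end{example}

\begin{tcolorbox}[title=\textbf{Problem (Unanimous Acceptability with Strategic Agents)}]
Which mechanisms are sound and strategyproof, and how often can they reach agreement? How does the answer change if limited gains from lying are tolerated?
\end{tcolorbox}

\noindent\textbf{Posted lotteries and referenda.}
Let $\mu$ be a Borel measure on $\Delta$ of total mass at most $1$. The \emph{posted lottery} with law $\mu$ draws $\bx$ from $\mu$, returning $\Null$ with the remaining probability, and outputs $\bx$ if every agent accepts it. Its expected output is
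\[
\by_\mu(\theta)=\int_{F(\theta)}\bx\,d\mu(\bx).
\]
A \emph{referendum} with law $\mu$ instead outputs $\bx$ with probability $f(\bx,T)$, where $T$ is the set of agents who accept $\bx$ and $f$ is nondecreasing in $T$. Both are strategyproof, even for agents who know the draw.

A type, or its surplus vector $\bw$, is \emph{$\mu$-regular} if $\mu\{\bx:\ip{\bw}{\bx}=0\}=0$. A profile is $\mu$-regular if all its types are. For each utility vector, all but countably many thresholds give a regular type. A mechanism \emph{coincides up to ties} with a posted lottery or referendum with law $\mu$ if their expected outputs agree at every $\mu$-regular profile. Some such exception is needed, because an indifferent agent can be counted on either side.

\medskip\noindent\textbf{Finite precision.}
Types are real-valued unless we say otherwise. For an integer $1/\eps$, the \emph{$\eps$-grid} $\Theta_\eps$ consists of the types whose entries are multiples of $\eps$. We will use the procedure $\mathrm{LearnHyperplane}$ of \citet[Lemmas 3.1 and 3.2]{CGT26}, which recovers $\A_i$ for any type in $\Theta_\eps$ with $\mathcal O(m\log(1/\eps))$ accept/reject queries.

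\section{Characterizing Strategyproof Mechanisms}\label{sec:char}
Our main result is the following. It does not even assume that the mechanism is a measurable function of the reports.

\begin{theorem}\label{thm:main}
Let $n\ge m$. Every strategyproof mechanism in which all agents hold a veto coincides up to ties with a posted lottery. The law of this posted lottery is unique.
\end{theorem}

In particular, apart from ties, such a mechanism depends on the reports only through the set $F(\theta)$. It must treat the agents symmetrically, and it must ignore their preferences among the lotteries in $F(\theta)$, even when these preferences are unanimous.

The proof studies how the probability of agreement responds to thresholds. For each $\bw\in\R^m$, fix a \emph{representative} type $\theta(\bw)$ whose surplus vector is a positive multiple of $\bw$, such that $\theta(\lambda\bw)=\theta(\bw)$ for $\lambda>0$. This is possible because surplus vectors fill a neighborhood of $\zero$. We may choose $\theta(\be_j-t\one)=(\be_j,t)$ for $0<t<1$. Write $\by(\bw_1,\dots,\bw_n)$ and $q(\bw_1,\dots,\bw_n)$ for the values at the representatives. For $\ba=(\ba_1,\dots,\ba_n)\in(\R^m)^n$ and $\bt\in\R^n$, put
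\[
Q_\ba(\bt)=q(\ba_1-t_1\one,\dots,\ba_n-t_n\one).
\]
Our first lemma holds for every $n$. It says that the Laplace transform of $Q_\ba$ sees the agents only through a weighted sum of their utilities.

\begin{lemma}\label{lem:laplace}
Consider a strategyproof mechanism in which all agents hold a veto. There is a convex function $M:\R^m\to\R$ such that, for all $\ba$ and all $\lambda\in\R^n_{>0}$,
\begin{equation}\label{eq:laplace}
M\Bigl(\sum_i\lambda_i\ba_i\Bigr)=\lambda_1\cdots\lambda_n\int_{\R^n}Q_\ba(\bt)\,e^{\ip{\lambda}{\bt}}\,d\bt .
\end{equation}
Moreover, $0\le M(\bb)\le e^{\max\bb}$ and $M(\bb+c\one)=e^cM(\bb)$ for all $\bb\in\R^m$ and $c\in\R$.
\end{lemma}

For a posted lottery, $M$ is the moment generating function of its law. Our second lemma shows that, with enough agents, $M$ always has this form.

\begin{lemma}\label{lem:positive}
If $n\ge m$, there is a measure $\mu$ on $\Delta$ of mass at most $1$ with $M(\bb)=\int e^{\ip{\bb}{\bx}}d\mu(\bx)$ for all $\bb$.
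\end{lemma}

\begin{proof}[Proof idea (informal).]
Averaged over thresholds with exponential weights, each agent's gain equals the probability of agreement. All agents thus share one value function. By strategyproofness, its gradient in any agent's utilities is the averaged outcome, which is the same for everyone. So the function depends only on the sum of the utilities.

Now let agent $j\le m$ care only about alternative $j$. These utilities add up to $\one$, so raising all $m$ weights by $R$ only multiplies $M$ by $e^R$. As $R\to\infty$, the integral in \eqref{eq:laplace} concentrates on profiles with a single acceptable lottery. The rescaled probabilities of agreement near these profiles are nonnegative, and they converge to $\mu$. Inverting \eqref{eq:laplace} then identifies the mechanism. Complete proofs are in Appendix~\ref{app:char}.
\end{proof}

In many review processes, some gatekeepers can block a release while other stakeholders only have a voice. Vetoes for $m$ gatekeepers already determine how everyone else can be consulted.

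\begin{theorem}\label{thm:committee}
Every strategyproof mechanism in which at least $m$ agents hold a veto coincides up to ties with a referendum in which $f(\bx,T)=0$ unless $T$ contains all veto holders.
\end{theorem}

The number $m$ cannot be lowered in either theorem. For Theorem~\ref{thm:committee}, add agents who are ignored to the following mechanism.

\begin{theorem}\label{thm:sharp}
For every $1\le n<m$, some sound strategyproof mechanism does not coincide up to ties with any posted lottery.
\end{theorem}

Intuitively, we start from the uniform law and make its density negative on a small ball. It takes $m$ halfspaces to enclose a bounded region in dimension $m-1$. With fewer agents, the negative mass cannot be isolated from the positive mass around it.

\section{Bounds on the Probability of Agreement}\label{sec:bounds}
From now on, let $k=\min\{n,m\}\ge2$. The \emph{guarantee} of a mechanism at $\gamma\in(0,1)$ is the infimum $p(\gamma)$ of $q(\theta)$ over profiles with margin $\gamma$. Let $p^*(\gamma)$ be the supremum of $p(\gamma)$ over sound strategyproof mechanisms.

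\begin{theorem}\label{thm:guarantee}
For $\gamma\le1/(4k)$,
\[
\gamma^{k-1}\Big/\binom mk\;\le\;p^*(\gamma)\;\le\;(12k\gamma)^{k-1}\Big/\binom mk .
\]
If $n\ge2^m$, then $\gamma^{m-1}\le p^*(\gamma)\le(8\gamma)^{m-1}$ for every $\gamma\in(0,1)$.
\end{theorem}

The lower bounds are achieved by choosing $k$ alternatives at random and posting a uniformly random lottery over them. So the additional mechanisms that exist for $n<m$ improve the guarantee by at most a factor that depends on $n$ alone.

On the $\eps$-grid, a similar bound holds for exact feasibility.

\begin{proposition}\label{prop:grid}
Let $1/\eps\ge k$. Every sound strategyproof mechanism on $\Theta_\eps^n$ has a profile with $F(\theta)\ne\varnothing$ and $q(\theta)\le1/\binom{1/\eps-1}{k-1}$.
\end{proposition}

This binomial coefficient is the number of instances in the query lower bound of \citet[Theorem 4.1]{CGT26}. Each bit that their argument forces an algorithm to learn from sincere agents thus halves the probability of agreement among strategic ones.

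\section{Approximately Strategyproof Mechanisms}\label{sec:approx}
A designer may be willing to tolerate limited gains from lying. We consider additive and multiplicative limits in turn.

\subsection{Additive Gains}
A mechanism on $\Theta_\eps^n$ is \emph{$\eta$-strategyproof} if no misreport raises an agent's gain by more than $\eta$. The next result carries Theorem~\ref{thm:main} over to the finite-precision model. Its proof uses compactness and gives no explicit rate.

\begin{theorem}\label{thm:stable}
For all $n\ge m$ and $\delta>0$ there is $\eta>0$ with the following property. If $\eps\le\eta$, then for every sound $\eta$-strategyproof mechanism on $\Theta_\eps^n$ there is a law $\mu$ such that $\|\by(\theta)-\by_\mu(\theta)\|_1\le\delta$ for all but a $\delta$ fraction of the profiles in $\Theta_\eps^n$.
\end{theorem}

\subsection{Multiplicative Gains}
A sound mechanism has \emph{incentive ratio} at most $\rho$ if
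\[
\ip{\bw_i}{\by(\theta_i',\theta_{-i})}\le\rho\,\ip{\bw_i}{\by(\theta)}\qquad\text{for all } i,\ \theta,\ \theta_i'.
\]
Strategyproofness is the case $\rho=1$. A uniform posted lottery succeeds with probability equal to the volume of the feasible region. Algorithm~\ref{alg:tempered} softens this penalty on demanding reports by raising the volume to a power.

\begin{algorithm}[ht]
\caption{$\mathrm{Tempered}(\alpha)$}\label{alg:tempered}
\begin{algorithmic}[1]
\Require Reported acceptable sets $\A_1,\dots,\A_n$ and a parameter $\alpha\in[0,k-1]$
\Ensure A lottery in $\bigcap_i\A_i$, or \Null
\State Choose $k$ alternatives uniformly at random, and let $\Delta'$ be the face of $\Delta$ that they span.
\State $P\gets\Delta'\cap\bigcap_i\A_i$; \quad $v\gets\mathrm{vol}_{k-1}(P)/\mathrm{vol}_{k-1}(\Delta')$
\If{$v=0$} \Return \Null \EndIf
\State With probability $v^{\alpha/(k-1)}$, \Return a uniformly random point of $P$; otherwise \Return \Null.
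\end{algorithmic}
\end{algorithm}

This one-parameter family is exactly optimal, even among mechanisms that receive complete types.

\begin{theorem}\label{thm:tradeoff}
Let $\alpha\in[0,k-1]$.
\begin{enumerate}[(i)]
\item $\mathrm{Tempered}(\alpha)$ is sound, has incentive ratio at most $\rho_k(\alpha)$, and guarantees $p(\gamma)\ge\gamma^\alpha/\binom mk$ for all $\gamma\in(0,1)$.
\item If a sound mechanism has incentive ratio at most $\rho$, and $p(\gamma)\ge c\gamma^\alpha$ for some $c>0$ and all small $\gamma$, then $\rho\ge\rho_k(\alpha)$.
\end{enumerate}
\end{theorem}

Maximizing over $r$ gives
\[
\rho_k(\alpha)=\frac{k}{\alpha+1}\left(\frac{\alpha k}{(\alpha+1)(k-1)}\right)^{\alpha},
\]
with $0^0=1$. This function decreases from $\rho_k(0)=k$ to $\rho_k(k-1)=1$, and lies between $k/(e(\alpha+1))$ and $k/(\alpha+1)$. Hence a sound mechanism that always finds an acceptable lottery when one exists has incentive ratio at least $k$. Under any constant incentive ratio, the exponent of $\gamma$ remains linear in $k$.

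Algorithm~\ref{alg:tempered} needs only the acceptable sets. On the $\eps$-grid it can be run with $\mathcal O(nm\log(1/\eps))$ queries, by calling $\mathrm{LearnHyperplane}$ on each agent and treating inconsistent answers as a report of $\varnothing$. Our proof bounds the gain from reporting any measurable set, so it covers every way of answering these queries.

\section{Conclusion and Future Work}
With at least as many veto holders as alternatives, strategyproofness reduces the search for an acceptable lottery to a single question. Better guarantees require room for manipulation, and Theorem~\ref{thm:tradeoff} states how much. Three questions remain. We do not know whether, for $n<m$, some strategyproof mechanism has a strictly better guarantee than every posted lottery. It would be useful to have an explicit rate in Theorem~\ref{thm:stable}. Finally, one could ask whether the optimal tradeoff can be reached without learning every agent's acceptable set.

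\appendix
\section{Omitted Proofs from Section~\ref{sec:char}}\label{app:char}
We use three standard facts. A bounded function on $\R^n$ that is nonincreasing in each coordinate is Lebesgue measurable, being Riemann integrable on boxes. Two measures whose Laplace transforms are finite and equal on a nonempty open set are equal. A finite signed measure is determined by its one-dimensional projections (Cram\'er--Wold).

\begin{lemma}\label{lem:unique}
The map $\by_\mu$ is continuous at $\mu$-regular profiles. If $\by_\mu=\by_{\mu'}$ on a dense set of profiles, then $\mu=\mu'$.
\end{lemma}
\begin{proof}
Continuity follows from dominated convergence. Thus $\by_\mu=\by_{\mu'}$ at all profiles that are regular for both measures. Give agent~1 the type $\theta(\bb-t\one)$ and all others the type $\theta(\one)$. We see that $\mu$ and $\mu'$ give equal mass to $\{\bx:\ip{\bb}{\bx}\ge t\}$ for every $\bb$ and all but countably many $t$. Now apply Cram\'er--Wold.
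\end{proof}

\subsection{Proof of Lemma~\ref{lem:laplace}}
For a profile $\bw=(\bw_1,\dots,\bw_n)$, let $V_i(\bw)=\ip{\bw_i}{\by(\bw)}$. By strategyproofness,
\[
V_i(\bw)=\max_{\bw_i'}\ip{\bw_i}{\by(\bw_i',\bw_{-i})}.
\]
So $V_i$ is convex and positively homogeneous in $\bw_i$, and $\by(\bw)$ is a subgradient. The convex function $s\mapsto V_i(\bw_i-s\one,\bw_{-i})$ has subgradient $-q(\bw_i-s\one,\bw_{-i})$ at $s$. By the veto, it vanishes for $s>\max\bw_i$. Hence $q(\bw_i-s\one,\bw_{-i})$ is nonincreasing in $s$, and
\begin{equation}\label{eq:envelope}
V_i(\bw)=\int_0^\infty q(\bw_i-s\one,\bw_{-i})\,ds .
\end{equation}
In particular, $Q_\ba$ is nonincreasing in every coordinate. It takes values in $[0,1]$ and vanishes if $t_i>\max\ba_i$ for some $i$. Writing $\Sigma\bt=\sum_it_i$, we may therefore define
\[
L(\ba)=\int_{\R^n}Q_\ba(\bt)e^{\Sigma\bt}d\bt,\qquad\text{and}\qquad0\le L(\ba)\le\exp\Bigl(\sum_i\max\ba_i\Bigr).
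\]

Let $\ba^\bt=(\ba_1-t_1\one,\dots,\ba_n-t_n\one)$. By \eqref{eq:envelope} and Tonelli's theorem, for every agent $i$,
\begin{equation}\label{eq:common}
\int V_i(\ba^\bt)e^{\Sigma\bt}d\bt=\int_0^\infty\!\!\int Q_\ba(\bt+s\be_i)e^{\Sigma\bt}d\bt\,ds=\int_0^\infty e^{-s}L(\ba)\,ds=L(\ba).
\end{equation}
So $L$ is convex in each $\ba_i$ separately. Since it is locally bounded, it is locally Lipschitz.

For $\bh\in\R^m$, let $\bh^{(i)}\in(\R^m)^n$ have $\bh$ in position $i$ and $\zero$ elsewhere. The subgradient inequalities of two agents $i\ne j$ read
\[
V_i(\bw+\bh^{(i)})\ge V_i(\bw)+\ip{\bh}{\by(\bw)},\qquad V_j(\bw-\bh^{(j)})\ge V_j(\bw)-\ip{\bh}{\by(\bw)}.
\]
Adding them eliminates $\by$. Setting $\bw=\ba^\bt$ and integrating as in \eqref{eq:common}, we obtain
\[
L(\ba+\bh^{(i)})+L(\ba-\bh^{(j)})\ge2L(\ba)\qquad\text{for all }\bh.
\]
Thus $\nabla_{\ba_i}L=\nabla_{\ba_j}L$ wherever $L$ is differentiable, which is almost everywhere by Rademacher's theorem. A locally Lipschitz function whose derivative in a fixed direction vanishes almost everywhere is constant in that direction. So $L$ is invariant under adding $\bh^{(i)}-\bh^{(j)}$. It follows that $L(\ba)=M(\sum_i\ba_i)$, where $M(\bb):=L(\bb,\zero,\dots,\zero)$.

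The function $M$ is convex and satisfies $0\le M(\bb)\le e^{\max\bb}$. Shifting $t_1$ by $c$ gives $M(\bb+c\one)=e^cM(\bb)$. Finally, representatives are invariant under scaling, so
\[
Q_{(\lambda_1\ba_1,\dots,\lambda_n\ba_n)}(\lambda_1t_1,\dots,\lambda_nt_n)=Q_\ba(\bt).
\]
Changing variables in $L(\lambda_1\ba_1,\dots,\lambda_n\ba_n)$ gives \eqref{eq:laplace}. \qed

\subsection{Proof of Lemma~\ref{lem:positive}}
Take $\ba_i=\be_i$ for $i\le m$, and take $\ba_i=\zero$ and $\lambda_i=1$ for $i>m$. Integrating out $t_{m+1},\dots,t_n$ in \eqref{eq:laplace} gives a function $D\ge0$ on $\R^m$ with
\[
M(\lambda)=\lambda_1\cdots\lambda_m\int_{\R^m}D(\bt)e^{\ip{\lambda}{\bt}}d\bt\qquad\text{for all }\lambda\in\R^m_{>0}.
\]
For $R>0$, let $\mu_R$ be the nonnegative measure on $\R^m$ with density $R^mD(\bt)e^{R(\Sigma\bt-1)}$. For every $\bb$ with $\|\bb\|_\infty<R$,
\begin{equation}\label{eq:limit}
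M(\bb)=e^{-R}M(\bb+R\one)=\prod_{j=1}^m\Bigl(1+\frac{b_j}R\Bigr)\int e^{\ip{\bb}{\bt}}d\mu_R(\bt).
\end{equation}
Each $\mu_R$ has mass $M(\zero)\le1$. Taking $\bb=\pm c\,\be_j$ shows that, for every $c>0$, the integral $\int e^{c\|\bt\|_\infty}d\mu_R$ stays bounded as $R\to\infty$. So the measures are tight, and every function $e^{\ip{\bb}{\bt}}$ is uniformly integrable for large $R$. Let $\mu$ be a weak limit along a sequence $R\to\infty$. Passing to the limit in \eqref{eq:limit} gives $M(\bb)=\int e^{\ip{\bb}{\bx}}d\mu$.

It remains to locate the support. For $\delta,s>0$, Markov's inequality gives
\[
\mu\{\bx:\ip{\bb}{\bx}\ge\max\bb+\delta\}\le e^{-s(\max\bb+\delta)}M(s\bb)\le e^{-s\delta}.
\]
Letting $s\to\infty$ shows that $\ip{\bb}{\bx}\le\max\bb$ for $\mu$-almost every $\bx$. The choices $\bb=-\be_j$ and $\bb=\pm\one$ show that $\mu$ is supported on $\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
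Let $\mu$ be given by Lemma~\ref{lem:positive}. Below, regular means $\mu$-regular.

\medskip\noindent\textbf{Step 1: The probability of agreement.}
Let $Q^\mu_\ba(\bt)=\mu\{\bx:\ip{\ba_i}{\bx}\ge t_i\text{ for all }i\}$. By Tonelli's theorem, for $\lambda\in\R^n_{>0}$,
\[
\lambda_1\cdots\lambda_n\int Q^\mu_\ba(\bt)e^{\ip{\lambda}{\bt}}d\bt=\int\prod_ie^{\lambda_i\ip{\ba_i}{\bx}}d\mu(\bx)=M\Bigl(\sum_i\lambda_i\ba_i\Bigr).
\]
Comparing with \eqref{eq:laplace}, we get $Q_\ba=Q^\mu_\ba$ almost everywhere, for every $\ba$.

If the profile $\bw$ is regular, then $Q_\bw^\mu$ is continuous at $\zero$. The two functions agree at points of the positive orthant, and at points of the negative orthant, arbitrarily close to $\zero$. Since $Q_\bw$ is monotone, $q(\bw)=Q_\bw(\zero)=Q_\bw^\mu(\zero)$.

\medskip\noindent\textbf{Step 2: The outcome at representative types.}
For a Borel set $G\subseteq\Delta$, define
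\[
h_G(\bb)=\int_G\max\{\ip{\bb}{\bx},0\}\,d\mu(\bx).
\]
This function is convex. At a regular $\bb$ it is differentiable, with gradient $\int_{G\cap\{\ip{\bb}{\bx}\ge0\}}\bx\,d\mu$.

Fix regular $\bw_2,\dots,\bw_n$ and let $G=\bigcap_{i\ge2}\A_i$. For any $\bw_1$, the vector $\bw_1-s\one$ is regular for almost every $s$. So \eqref{eq:envelope} and Step~1 give $V_1(\bw)=h_G(\bw_1)$. Since $\by(\bw)$ is a subgradient of this function, $\by(\bw)=\by_\mu(\bw)$ whenever $\bw_1$ is also regular.

\medskip\noindent\textbf{Step 3: Arbitrary types.}
We show by induction on $i$ that $\by=\by_\mu$ at all regular profiles in which agents $i+1,\dots,n$ have representative types. The case $i=0$ is Step~2.

Take such a profile $\theta$ for some $i\ge1$, and let $G=\bigcap_{j\ne i}\A_j$. For regular $\bb$, the induction hypothesis applies when agent $i$ has type $\theta(\bb)$. That type does not gain by reporting $\theta_i$, so $\ip{\bb}{\by(\theta)}\le h_G(\bb)$. Regular vectors are dense, so this holds for all $\bb$. Conversely, type $\theta_i$ does not gain by reporting $\theta(\bw_i)$, so $\ip{\bw_i}{\by(\theta)}\ge h_G(\bw_i)$. Thus $\by(\theta)$ is a subgradient of $h_G$ at $\bw_i$. It therefore equals the gradient, which is $\by_\mu(\theta)$.

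The case $i=n$ is the theorem. Uniqueness follows from Lemma~\ref{lem:unique}. \qed

\subsection{Proof of Theorem~\ref{thm:committee}}
Let $K\supseteq[m]$ be the set of veto holders and let $J=N\setminus K$. For each profile $\xi$ of the agents in $J$, Theorem~\ref{thm:main} applies to the agents in $K$ and gives a law $\mu_\xi$.

Let $\xi$ and $\xi'$ differ only in the type of agent $j$, whose surplus vectors are $\bw_j$ and $\bw_j'$. Define the signed measure $d\sigma=\ip{\bw_j}{\bx}\,d(\mu_\xi-\mu_{\xi'})$. Give agent $i\le m$ the type $\theta(\be_i-t_i\one)$, and give the other veto holders the type $\theta(\one)$. For almost every $\bt\in\R^m$ these types are regular for both laws. Strategyproofness for $j$ then says that $\sigma\{\bx:\bx\ge\bt\}\ge0$. Since $\Sigma\bx=1$ on $\Delta$, every bounded continuous $\phi\ge0$ satisfies
\[
0\le\int\sigma\{\bx:\bx\ge\bt\}\,\phi(\bt)R^me^{R(\Sigma\bt-1)}d\bt=\int_\Delta\int_{\bt\le\bx}\phi(\bt)\prod_{l=1}^mRe^{-R(x_l-t_l)}\,d\bt\,d\sigma(\bx).
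\]
The right side tends to $\int\phi\,d\sigma$ as $R\to\infty$, so $\sigma\ge0$. In other words,
\begin{equation}\label{eq:local}
\mu_\xi\ge\mu_{\xi'}\text{ on }\{\ip{\bw_j}{\bx}>0\},\qquad\mu_\xi\le\mu_{\xi'}\text{ on }\{\ip{\bw_j}{\bx}<0\}.
\end{equation}
Exchanging $\xi$ and $\xi'$ shows that the two laws agree wherever $\ip{\bw_j}{\bx}$ and $\ip{\bw_j'}{\bx}$ have the same nonzero sign.

For $T\subseteq J$, let $\nu_T$ be the law when the agents in $T$ report $\theta(\one)$ and the rest of $J$ report $\theta(-\one)$. Put $\mu=\nu_J$. Changing one report at a time and using \eqref{eq:local}, we find that $\nu_T$ is nondecreasing in $T$ and that $\mu_\xi\le\mu$ for all $\xi$. In the same way, $\mu_\xi=\nu_T$ on the set $X_T$ where $\ip{\bw_j}{\bx}$ is positive for $j\in T$ and negative for $j\in J\setminus T$.

A $\mu$-regular profile with restriction $\xi$ to $J$ is also $\mu_\xi$-regular, and the sets $X_T$ cover $\Delta$ up to a $\mu$-null set. So at such a profile,
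\[
\by=\sum_{T\subseteq J}\int_{X_T\cap\bigcap_{i\in K}\A_i}\bx\,d\nu_T .
\]
This is the referendum with $f(\bx,K\cup T)=(d\nu_T/d\mu)(\bx)$ and $f=0$ on sets that do not contain $K$. After a change on a $\mu$-null set, $f$ takes values in $[0,1]$ and is nondecreasing in $T$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
If $m=2$, then $n=1$. Let the agent have a favorite alternative if she accepts it. The outcome varies among types that strictly accept everything, so this is not a posted lottery.

Now let $m\ge3$ and $d=m-1$, so that $n\le d$. Let $H$ be the affine hull of $\Delta$. Let the inradius of $\Delta$ be $17\delta$, and let $B\subset H$ be the ball of radius $\delta$ about its center. Put $\phi=-1$ on $B$ and $\phi=1$ elsewhere. With $\upsilon$ the uniform probability measure on $\Delta$, define
\[
\by(\theta)=\int_{F(\theta)}\bx\,\phi(\bx)\,d\upsilon(\bx).
\]

\begin{lemma}\label{lem:chord}
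Let $E\subseteq H$ be an affine subspace of dimension $l\ge1$, and let $P$ be the intersection of $E\cap\Delta$ with at most $l$ halfspaces. Suppose that $g$ is affine and nonnegative on $P$, or is the square of an affine function. Then $\int_Pg\phi\ge0$, with respect to $l$-dimensional volume.
\end{lemma}
\begin{proof}
Any $l$ homogeneous weak linear inequalities in $l$ variables have a nonzero solution. So there is a direction in $E$ along which one never leaves any of the halfspaces. Slice $P$ into segments in this direction.

A segment $I$ that meets $B$ continues to the boundary of $\Delta$. Hence $|I|\ge16\delta$, while $|I\cap B|\le2\delta$. Also $\max_Ig\le4|I|^{-1}\int_Ig$. This is clear for a nonnegative affine function. For the square of an affine function with endpoint values $a$ and $b$, it is the inequality $(a^2+ab+b^2)/3\ge\max\{a^2,b^2\}/4$. Thus $2\int_{I\cap B}g\le\int_Ig$, which says that $\int_Ig\phi\ge0$. Integrate over the segments.
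\end{proof}

We first prove \textbf{soundness}. Lemma~\ref{lem:chord} with $E=H$ gives $y_j(\theta)\ge0$ and $\ip{\bw_i}{\by(\theta)}\ge0$ for all $i,j$. Clearly $q(\theta)\le1$. So outputting $\by/q$ with probability $q$ is a sound mechanism.

Next, we prove \textbf{strategyproofness}. Fix an agent with true surplus vector $\bw$ and reported vector $\bw'$. Let $G$ be the set of lotteries that the others accept, which is cut out by at most $d-1$ halfspaces. Reporting $\zero$ has the same effect as reporting a positive vector, so assume $\bw'\ne\zero$. Her loss from lying is
\[
\Lambda=\int_{G\cap W}|\ip{\bw}{\bx}|\,\phi(\bx)\,d\upsilon(\bx),\qquad W=\{\bx\in H:\ip{\bw}{\bx}\ip{\bw'}{\bx}<0\}.
\]
This is continuous in $(\bw,\bw')$, so we may assume that $\bw,\bw',\one$ are linearly independent.

Let $\bh=\bw'-\bw$ and $E_s=\{\bx\in H:\ip{\bw+s\bh}{\bx}=0\}$. Each $\bx\in W$ lies on $E_s$ for exactly one $s$, namely $s(\bx)=-\ip{\bw}{\bx}/\ip{\bh}{\bx}\in(0,1)$. Conversely, for $0<s<1$, almost all of $E_s$ lies in $W$. The gradient of $s(\bx)$ along $H$ has norm $c_s/|\ip{\bh}{\bx}|$, where $c_s>0$ is the norm of the projection of $\bw+s\bh$ onto $\one^\perp$. The coarea formula gives
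\[
\Lambda=\frac1{\mathrm{vol}_d(\Delta)}\int_0^1\frac s{c_s}\Bigl(\int_{E_s\cap G}\ip{\bh}{\bx}^2\phi(\bx)\Bigr)ds .
\]
The inner integral is nonnegative by Lemma~\ref{lem:chord} with $l=d-1$.

Finally, suppose that the mechanism coincides up to ties with a posted lottery with law $\mu$. As in Lemma~\ref{lem:unique}, $\mu$ and $\phi\,d\upsilon$ have the same one-dimensional projections, so they are equal. This is impossible because $\phi<0$ on $B$. \qed

\section{Omitted Proofs from Section~\ref{sec:bounds}}
\subsection{Proof of Theorem~\ref{thm:guarantee}}
The lower bounds are the case $\alpha=k-1$ of Theorem~\ref{thm:tradeoff}(i). For the first upper bound, we need a substitute for Theorem~\ref{thm:main} when $n<m$.

\begin{lemma}\label{lem:budget}
Let $n\ge2$, and consider a strategyproof mechanism in which all agents hold a veto. Then $I(\ba)=\int_{[0,\infty)^n}Q_\ba(\bt)\,d\bt$ is additive in each argument $\ba_i\in\R^m_{\ge0}$.
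\end{lemma}
\begin{proof}
We treat $i=1$. Fix $\ba_2,\dots,\ba_n$, with sum $\bb$, and any $\ba_1\in\R^m$. The function
\[
T(t)=\int Q_\ba(t,\bt_{-1})e^{\Sigma\bt_{-1}}d\bt_{-1}
\]
is bounded, nonincreasing, and zero for large $t$. So $T(t)=\nu([t,\infty))$ almost everywhere, for some finite measure $\nu$ on $\R$. By \eqref{eq:laplace},
\begin{equation}\label{eq:line}
M(\bb+\lambda\ba_1)=\lambda\int T(t)e^{\lambda t}dt=\int e^{\lambda s}d\nu(s)\qquad\text{for }\lambda>0.
\end{equation}
For $R>0$, let $\nu_R$ be the measure obtained in the same way after replacing $\ba_2$ by $\ba_2-R\ba_1$. Then $M(\bb+\lambda\ba_1)=\int e^{\lambda s}e^{Rs}d\nu_R(s)$ for all $\lambda>-R$. Uniqueness of Laplace transforms gives $e^{Rs}d\nu_R=d\nu$. Hence $M(\bb+\lambda\ba_1)=\int e^{\lambda s}d\nu$ for \emph{all} real $\lambda$.

In particular, the convex function $M$ has two-sided derivatives at $\bb$ in all directions, so it is differentiable there \citep[Theorem 25.2]{Rock70}. If $\ba_1\ge\zero$, then $M(\bb+\lambda\ba_1)\le e^{\max\bb}$ for all $\lambda\le0$, so $\nu$ is supported on $[0,\infty)$. In that case, by \eqref{eq:envelope},
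\[
\int V_1(\ba_1,\ba_2-t_2\one,\dots,\ba_n-t_n\one)e^{\Sigma\bt_{-1}}d\bt_{-1}=\int_0^\infty T(t)\,dt=\int s\,d\nu(s)=\ip{\nabla M(\bb)}{\ba_1}.
\]
For $\ba_1,\ba_1'\ge\zero$, the quantity $V_1(\ba_1,\cdot)+V_1(\ba_1',\cdot)-V_1(\ba_1+\ba_1',\cdot)$ is nonnegative by convexity and homogeneity. By the last display its weighted integral is zero, so it vanishes for almost every $\bt_{-1}$. Integrating it over $\bt_{-1}\ge\zero$ and using \eqref{eq:envelope} proves the lemma.
\end{proof}

Consider a sound strategyproof mechanism with guarantee $p=p(\gamma)$, where $\gamma\le1/(4k)$. Fixing all agents beyond the first $k$ at the type $(\one,1/2)$, we may assume $n=k$. By Lemma~\ref{lem:budget},
\[
\sum_{j_1,\dots,j_k\in[m]}I(\be_{j_1},\dots,\be_{j_k})=I(\one,\dots,\one)\le1 .
\]
So there are distinct $j_1,\dots,j_k$ such that $\ba=(\be_{j_1},\dots,\be_{j_k})$ satisfies
\begin{equation}\label{eq:small}
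I(\ba)\le\frac1{k!\binom mk}.
\end{equation}

For $0<s<1$, let $g(s)$ be the infimum of $Q_\ba(\bt)$ over $\bt\in\R^k_{>0}$ with $\Sigma\bt=1-s$. The function $g$ is nondecreasing. Put $G(s)=\int_0^sg$. The profile $\ba^\bt$ has margin $s/k$, so $g(s)\ge p$ for $s\ge k\gamma$. At this profile, \eqref{eq:envelope} gives $V_i\ge G(s)$ for every $i$, while
\[
\sum_iV_i=\sum_i(y_{j_i}-t_iq)\le s\,Q_\ba(\bt).
\]
Therefore $sg(s)\ge kG(s)$, which means that $G(s)/s^k$ is nondecreasing.

Let $s_0=2k\gamma\le1/2$. Then $G(s_0)\ge ps_0/2$, and so $g(s)\ge kG(s)/s\ge p(s/s_0)^{k-1}$ for $s\ge s_0$. Integrating over the slices $\Sigma\bt=1-s$ gives
\[
I(\ba)\ge\int_{1/2}^1p\Bigl(\frac s{s_0}\Bigr)^{k-1}\frac{(1-s)^{k-1}}{(k-1)!}\,ds=\frac{p}{s_0^{k-1}\,k!\binom{2k}k}.
\]
Combining this with \eqref{eq:small} and $\binom{2k}k\le6^{k-1}$ proves the first upper bound.

Now let $n\ge2^m$, and let $\mu$ be given by Theorem~\ref{thm:main}. Choose a maximal set $Z\subset\Delta$ whose points have pairwise total variation distance greater than $2\gamma$. The sets $\mathbf z+2\gamma(\Delta-\Delta)$, for $\mathbf z\in Z$, cover $\Delta$. The difference body $\Delta-\Delta$ has volume $\binom{2m-2}{m-1}\le4^{m-1}$ times that of $\Delta$ \citep{Schneider14}. Hence $|Z|\ge(8\gamma)^{-(m-1)}$.

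Take $\gamma'$ slightly larger than $\gamma$. For each $\mathbf z\in Z$, form a profile with one agent for each $\bu\in\{0,1\}^m$ such that $\ip{\bu}{\mathbf z}>\gamma'$, of type $(\bu,\ip{\bu}{\mathbf z}-\gamma')$. Give the remaining agents the type $(\one,1-\gamma')$. This profile has margin $\gamma$, and its feasible region is the total variation ball of radius $\gamma'$ about $\mathbf z$. We can choose $\gamma'$ so that these balls are disjoint and all the profiles are $\mu$-regular. One of the balls has $\mu$-mass at most $1/|Z|$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:grid}}\label{app:demand}
A \emph{demand profile} is defined as follows. Agent $i<k$ has utilities $\be_i$, and agent $k$ has utilities $\be_k+\dots+\be_m$. Their thresholds are $t_1,\dots,t_k>0$, and the \emph{slack} is $s=1-\sum_it_i\ge0$. Any further agents have utilities $\one$ and a fixed threshold of at most $1/2$. Such a profile has margin $s/k$. Under a sound mechanism, the gains $V_1,\dots,V_k$ of the first $k$ agents satisfy
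\begin{equation}\label{eq:demand}
V_i\ge0,\qquad\sum_{i\le k}V_i=sq .
\end{equation}

Let $g(l)$ be the smallest probability of agreement among demand profiles on the grid with slack $l\eps$, for $0\le l\le1/\eps-k$. When $l\ge1$, overstating a threshold by $\eps$ does not help, so
\[
V_i(\bt)\ge V_i(\bt+\eps\be_i)+\eps\,q(\bt+\eps\be_i).
\]
Iterating down to slack $0$ and using \eqref{eq:demand}, we get $lg(l)\ge k\sum_{j<l}g(j)$. The sequence $\binom{l+k-1}{k-1}$ satisfies this recurrence with equality, so $g(l)\ge\binom{l+k-1}{k-1}g(0)$ by induction. Taking $l=1/\eps-k$ and using $g(l)\le1$ gives the claimed bound on $g(0)$. \qed

\section{Omitted Proofs from Section~\ref{sec:approx}}
\subsection{Proof of Theorem~\ref{thm:stable}}
Suppose that the statement fails for some $\delta$. Then there are sound $\eta_l$-strategyproof mechanisms $\by^l$ on $\Theta_{\eps_l}^n$, with $\eps_l\le\eta_l\to0$, each of which violates the conclusion for every law. Fix a nonprincipal ultrafilter on the indices $l$. All limits below are taken along it.

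For each agent $i$ and each type $\theta_i\in\Theta$, choose grid types $r_i^l(\theta_i)$ with limit $\theta_i$. Define
\[
\by(\theta)=\lim_l\by^l\bigl(r_1^l(\theta_1),\dots,r_n^l(\theta_n)\bigr).
\]
The incentive inequalities pass to the limit, so $\by$ is strategyproof. All agents hold a veto, because $\A_i=\varnothing$ is an open condition on $\theta_i$. By Theorem~\ref{thm:main}, $\by=\by_\mu$ at all $\mu$-regular profiles, for some law $\mu$.

Almost all profiles are $\mu$-regular. So there is a compact set $Z\subset\Theta^n$ of regular profiles with Lebesgue measure greater than $1-\delta$. Partition $\Theta^n$ into boxes of equal volume, one for each profile in $\Theta^n_{\eps_l}$, with each box within $\ell_\infty$-distance $\eps_l$ of its profile. More than a $\delta$ fraction of grid profiles satisfy
\begin{equation}\label{eq:bad}
\|\by^l(\theta)-\by_\mu(\theta)\|_1>\delta .
\end{equation}
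Hence one of them, $\theta^l$, has a box that meets $Z$. Then $\theta^*=\lim_l\theta^l$ lies in $Z$.

Repeat the construction after redefining $r_i^l(\theta_i^*)=\theta_i^l$ for each $i$. We obtain a mechanism $\by'$ and a law $\mu'$. The mechanisms $\by$ and $\by'$ agree unless some agent $i$ has type $\theta_i^*$, so $\mu'=\mu$ by Lemma~\ref{lem:unique}. Since $\theta^*$ is regular,
\[
\lim_l\by^l(\theta^l)=\by'(\theta^*)=\by_\mu(\theta^*)=\lim_l\by_\mu(\theta^l).
\]
This contradicts \eqref{eq:bad}. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}(i)}
Soundness is immediate. Let $d=k-1$ and $\beta=\alpha/d\le1$.

We first prove the \textbf{guarantee}. Consider the linear program that maximizes $z\ge0$ subject to $\bx\in\Delta$ and $\ip{\bw_i}{\bx}\ge z$ for all $i$. In standard form it has $n+1$ equations, and its value is at least $\gamma>0$. In a basic optimal solution $z$ is basic, so the lottery $\bx^*$ uses at most $\min\{n,m\}=k$ alternatives. With probability at least $1/\binom mk$, the face $\Delta'$ contains $\bx^*$. In that case $(1-\gamma)\bx^*+\gamma\Delta'\subseteq P$, because
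\[
\ip{\bw_i}{(1-\gamma)\bx^*+\gamma\bx}=\ip{\bw_i}{\bx^*}+\gamma\ip{\bu_i}{\bx-\bx^*}\ge0 .
\]
So $v\ge\gamma^d$, and the algorithm succeeds with probability at least $\gamma^\alpha$.

Next, we bound the \textbf{incentive ratio}. It suffices to do so for each fixed face $\Delta'$. Volumes and integrals below refer to the uniform probability measure on $\Delta'$. Fix agent $i$, let $\ell(\bx)=\ip{\bw_i}{\bx}$, and let $G\subseteq\Delta'$ be the set that the others accept. A sincere report leads to $P=G\cap\{\ell\ge0\}$, of volume $v$. A lie leads to some measurable $P'\subseteq G$, of volume $v'$.

We may assume that the lie has positive gain. Then $\int_P\ell\ge\int_{P'}\ell>0$, and the two gains are $v^{\beta-1}\int_P\ell$ and $(v')^{\beta-1}\int_{P'}\ell$. If $v'\ge v$, the lie does not help. So let $v'=r^dv$ with $0<r<1$.

For $s\in(0,1]$, let $z(s)$ be the largest $z$ such that $P\cap\{\ell\ge z\}$ has volume at least $s^dv$. Then $z$ is nonnegative and nonincreasing. It is also concave. Indeed, a Minkowski average of two of these level sets lies in the level set of the averaged value, and the $d$th root of volume is concave under Minkowski averages by the Brunn--Minkowski inequality \citep{Schneider14}.

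Among subsets of $G$ of volume $r^dv$, the largest mean of $\ell$ is obtained by taking the highest values of $\ell$. It equals
\[
A(r)=r^{-d}\int_0^rz(s)\,d\,s^{d-1}\,\mathrm ds=\int_0^1z(rs)\,d\,s^{d-1}\,\mathrm ds .
\]
The second expression shows that $A$ is concave. The first shows that its left derivative at $1$ is $d\,(z(1^-)-A(1))\ge-d\,A(1)$. Hence
\[
A(r)\le\bigl(1+d(1-r)\bigr)A(1)=\bigl(k-(k-1)r\bigr)A(1).
\]
The sincere gain is $v^\beta A(1)$. The gain from lying is at most
\[
(r^dv)^\beta A(r)\le r^\alpha\bigl(k-(k-1)r\bigr)v^\beta A(1)\le\rho_k(\alpha)\,v^\beta A(1).\qed
\]

\subsection{Proof of Theorem~\ref{thm:tradeoff}(ii)}
We use the demand profiles of Appendix~\ref{app:demand}. For $0<s<1$, let $g(s)$ and $v_i(s)$ be the infima of $q$ and $V_i$ over demand profiles with slack $s$. Put $\psi(s)=\frac1s\sum_{i\le k}v_i(s)$. By \eqref{eq:demand}, $0\le\psi(s)\le g(s)\le1$.

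Fix $r\in(0,1)$. At a profile with slack $s$, agent $i$ can overstate her threshold by $(1-r)s$. This produces a demand profile $\bt'$ with slack $rs$, and her true gain is $V_i(\bt')+(1-r)s\,q(\bt')$. Hence
\[
\rho\,v_i(s)\ge v_i(rs)+(1-r)s\,g(rs).
\]
Summing over $i\le k$ and dividing by $s$ gives $\rho\,\psi(s)\ge r\psi(rs)+k(1-r)g(rs)$. Since $0\le\psi\le g$, this implies both
\[
\psi(rs)\le\frac{\rho}{k-(k-1)r}\,\psi(s)\qquad\text{and}\qquad g(rs)\le\frac{\rho}{k(1-r)}\,\psi(s).
\]
Starting from $s=1/2$, apply the first inequality $j$ times and the second once. A demand profile with slack $s$ has margin $s/k$, so for all large $j$,
\[
c\Bigl(\frac{r^{j+1}}{2k}\Bigr)^{\alpha}\le g\Bigl(\frac{r^{j+1}}2\Bigr)\le\frac{\rho}{k(1-r)}\Bigl(\frac{\rho}{k-(k-1)r}\Bigr)^{j}.
\]
Taking $j$th roots and letting $j\to\infty$ gives $\rho\ge r^\alpha(k-(k-1)r)$. The supremum of the right side over $r\in(0,1)$ is $\rho_k(\alpha)$. \qed

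\end{document}
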